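# GAUSSIAN DISTRIBUTION FUNCTIONS WITH SEPARATED CORRELATIONS IN DETERMINISTIC POLYNOMIAL TIME: APPLICATION TO PROBABILISTICALLY CONSTRAINED OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

Abstract. We show that the distribution function of an $s$-dimensional Gaussian vector can be computed to any fixed absolute precision by a deterministic algorithm in time polynomial in $s$, provided that the correlations between distinct components do not exceed a fixed $\rho<1$. The degree of the polynomial does not depend on the precision. The correlation matrix may be singular, and each row may contain a bounded number of larger entries. The previously published deterministic bounds, which hold for arbitrary matrices, are quasi-polynomial. For positive definite matrices without such larger entries, the same algorithm yields gradients with arbitrarily small relative error in the 1-norm, at probability levels bounded away from 0 and 1. As an application, linear programs with a joint Gaussian probabilistic constraint satisfying the correlation assumption are solved in deterministic polynomial time, up to any fixed tolerance in the probability level.

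2020 *Mathematics Subject Classification.* 90C15; 65D30; 68W25; 60G15.

*Key words and phrases.* probabilistic constraints, Gaussian distribution function, precision of gradients, polynomial time approximation scheme, derandomization.

## 1. Introduction.

A basic model for decisions under uncertainty is the probabilistically constrained linear program

$$\min\left\{c^Tx \mid x\in X,\ \mathbb P(Ax\ge \mu+\xi)\ge p\right\}. \tag{1}$$

Here, $X$ is a polytope, $p\in(0,1)$ is a safety level and $\xi$ is a centered $s$-dimensional Gaussian vector. After scaling the inequalities, we may assume that $\xi\sim\mathcal N(0,R)$ with a correlation matrix $R=(r_{i,j})$. In terms of the distribution function $\Phi^R(z):=\mathbb P(\xi\le z)$, the problem reads

$$\min\left\{c^Tx \mid x\in X,\ \Phi^R(Ax-\mu)\ge p\right\}. \tag{2}$$

Its feasible set is convex [18], so the difficulty lies in computing $\Phi^R$ and $\nabla\Phi^R$. Henrion [12] showed, for a class of matrices called amenable, how the error of the normalized gradient is controlled by the error of function values. His bound depends on $R$ through its largest nondiagonal entry. This leads to the question of how much work is needed to *guarantee* such a precision when $s$ is large.

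The standard codes [8] are randomized, and their error bounds are confidence statements. Deterministic guarantees follow from the pseudorandom generators for polyhedra of Harsha, Klivans and Meka [11] and of Chattopadhyay, De and Servedio [2]; see also [17]. These give the absolute precision $\varepsilon$ for every $R$ in time $\exp(\mathrm{poly}(\log s,1/\varepsilon))$, which is superpolynomial even for fixed $\varepsilon$. Meka [16] found a deterministic polynomial time approximation scheme for $\mathbb E\max_i\xi_i$. Its error, however, may be of order $\varepsilon\sqrt{\log s}$, whereas $\Phi^R$ can rise from $0.1$ to $0.9$ over a distance of order $1/\sqrt{\log s}$. To the best of our knowledge, no polynomial scheme for $\Phi^R$ has been known, even under the assumption that all eigenvalues of $R$ exceed $1/2$.

We provide such a scheme when each row of $R$ has at most $\Delta$ entries larger than some $\rho<1$. Its running time is

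$$s^{C/(1-\rho)^2}\cdot\exp\left((\Delta/\varepsilon)^{C_\rho}\right), \tag{3}$$

where $C$ is an absolute constant and $C_\rho$ depends on $\rho$ only. Within this time one can

- construct an explicit distribution function whose Kolmogorov distance to $\Phi^R$ is at most $\varepsilon$ (Theorem 3.4);
- compute $\nabla\Phi^R(z)$ with relative error $\varepsilon$ in the 1-norm, if $R$ is positive definite, $\Delta=1$ and $\varepsilon\le\Phi^R(z)\le1-\varepsilon$ (Theorem 4.1);
- solve (2) with a loss of at most $\varepsilon$ in the probability level (Theorem 5.1).

These are complexity results. The constants are far too large for numerical use, and the dependence on $1/\varepsilon$ is not polynomial.

Our starting point is a step in the proof of [12, Theorem 2.7]: by Slepian's inequality, a point $z$ at which $\Phi^R(z)$ is not small has only few small components. Applied to a conditional distribution, this shows that few of the inequalities $\xi_i\le z_i$ are nearly active at the same time. Hence, a penalty on nearly active inequalities hardly changes $\Phi^R$ (Section 2). With this penalty in place, a short Gaussian increment is tested against very few inequalities, and so it can be replaced by a distribution with $(\log s)^{O(1)}$ atoms. It suffices to add up $O(\log s/\log\log s)$ increments, which results in $s^{O(1)}$ atoms (Section 3).

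Several of the devices are borrowed. Dimension reduction followed by a comparison of smoothed maxima is used in [2]. Replacing small Gaussian summands one at a time is the method of Kane [13], and projections with matching moments appear in Kothari and Meka [14]. Our truncation of increments is modelled on the algorithm of Luby and Veličković [15] for counting solutions of DNF formulas; see also [9]. Counting near-maxima by resampling a small part of the noise is familiar from the Gaussian free field [5].

We write $f$ and $F$ for the one-dimensional standard Gaussian density and distribution function, and $\mathbf 1:=(1,\dots,1)$. Inequalities between vectors are meant componentwise. The constants $C$ and $C_\rho$ may change from line to line. All input data are rational, and running times are stated up to a factor polynomial in their encoding length.

## 2. A log-concave model of Gaussian distribution functions.

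We shall use three known facts, all valid for singular $R$ as well. First, by Prékopa's theorem [18], $z\mapsto\mathbb E\,G(\xi-z)$ is log-concave whenever $G$ is. In particular, $\Phi^R$ is log-concave. Second, the Gaussian isoperimetric inequality [1] gives

$$F^{-1}\left(\Phi^R(z+w\mathbf 1)\right)\ge F^{-1}\left(\Phi^R(z)\right)+w\qquad\forall w\ge0. \tag{4}$$

Third, Nazarov's inequality [4] states that

$$\Phi^R(z+w\mathbf 1)-\Phi^R(z)\le\left(\sqrt{2\log s}+2\right)w\qquad\forall w\ge0. \tag{5}$$

**Definition 2.1.** Let $\rho\in[0,1)$ and $\Delta\in\mathbb N$. A correlation matrix is called $(\rho,\Delta)$-separated if each of its rows has at most $\Delta$ entries larger than $\rho$, the diagonal entry included.

For $\Delta=1$, this just says that the largest nondiagonal entry is at most $\rho$. Conditions of this kind also occur in high-dimensional Gaussian comparison [7]. No sparsity or decay of correlations is required.

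**Example 2.2.** *If the smallest eigenvalue of $R$ is $\lambda>0$, then $R$ is $(1-\lambda,1)$-separated. Singular examples arise from polyhedra whose outer unit normals have mutual angles at least $\alpha\in(0,\pi/2]$. The standard Gaussian measure of such a polyhedron is a value of $\Phi^R$ for a $(\cos\alpha,1)$-separated matrix $R$, whose rank may be as small as $O(\log s)$.*

From now on, we fix $\rho$, $\Delta$ and $\varepsilon\in(0,1/2]$, and put

$$\ell:=\lceil\log s\rceil+\lceil\Delta/\varepsilon\rceil^{K},\qquad \kappa:=\frac{16}{1-\rho},$$

$$b:=3\sqrt\ell,\qquad\beta:=2\kappa b,\qquad M:=\ell^{0.01},\qquad\delta:=M^{-1/(7\kappa)}.$$

The integer $K$ depends on $\rho$ only and is chosen so large that

$$\Delta\le M^{1/4},\qquad \delta\le\varepsilon^{10}. \tag{6}$$

Since $\ell\ge2^K$, we may and shall also assume that $\ell$ exceeds any bound depending only on $\rho$. In particular, $\beta\le\ell^3$, and the right-hand side of (5) is at most $bw$.

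Our model of $\Phi^R$ is

$$\Psi(z):=\mathbb E\,G(\xi-z),\qquad G(y):=\prod_{i=1}^se^{-\psi(y_i)},\qquad\psi(t):=e^{\ell^3t}+M^{-1}e^{\beta t}. \tag{7}$$

The first term of $\psi$ produces a very sharp smoothing of the indicator function of $\{y\le0\}$. The second one is the penalty announced in the introduction. As $\psi$ is convex, $\Psi$ is log-concave. From $\psi'\le\ell^3\psi$, $\psi''\le\ell^6\psi$ and $(t+t^2)e^{-t}\le1$ for $t\ge0$, one obtains

$$\|\nabla G\|_1\le\ell^3,\qquad\sum_{i,j}|\partial_i\partial_jG|\le\ell^6. \tag{8}$$

The following lemma bounds the number of nearly active inequalities.

**Lemma 2.3.** *Let $R$ be $(\rho,\Delta)$-separated and $z\in\mathbb R^s$. For integers $j\ge1$, put $\nu_j:=\#\{i\mid\xi_i>z_i-j/b\}$. Then,*

$$\mathbb P\left(\xi\le z,\ \xi\le b\mathbf 1,\ \nu_j\ge8\Delta e^{\kappa j}\right)\le9e^{-j/2}\left(\Phi^R\left(z+\tfrac jb\mathbf 1\right)-\Phi^R(z)\right).$$

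*Proof.* Denote the event on the left by $\mathcal A$. It is empty for $j\ge b^2$, because then $e^{\kappa j}>s$. So, let $\tau:=j/b^2<1$ and $n:=\lceil e^{\kappa j}\rceil$. Write $\xi=\xi'+\sqrt\tau\,\xi''$ with independent $\xi'\sim\mathcal N(0,(1-\tau)R)$ and $\xi''\sim\mathcal N(0,R)$. Let $\mathcal B$ be the event that

$$\xi'_i\ge z_i-2j/b \tag{9}$$

holds for at least $\Delta n$ indices.

Given $\xi$, the variable $\xi_i'$ is Gaussian with mean $\xi_i-\tau\xi_i$. On $\mathcal A$, this mean is at least $z_i-2j/b$ for each of the $\nu_j\ge4\Delta n$ indices counted by $\nu_j$. The proportion of these indices which satisfy (9) therefore has conditional expectation at least $1/2$. Hence, it is at least $1/4$ with conditional probability at least $1/3$. It follows that

$$\mathbb P(\mathcal A)\le3\,\mathbb P(\mathcal B,\ \xi\le z). \tag{10}$$

Now, we condition on $\xi'$ and assume that $\mathcal B$ occurs. Put

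$$\pi_0:=\mathbb P(\xi\le z\mid\xi'),\qquad\pi_1:=\mathbb P\left(\xi\le z+\tfrac jb\mathbf 1\mid\xi'\right).$$

Among the indices satisfying (9), one can greedily select $n$ whose mutual correlations are at most $\rho$. For these indices, $\xi\le z$ forces $\xi_i''\le2\sqrt j$. We compare with the matrix whose nondiagonal entries all equal $\rho$. With independent standard Gaussian variables $g_0,\dots,g_n$, Slepian's inequality [19] gives

$$\pi_0\le\mathbb P\left(\sqrt\rho\,g_0+\sqrt{1-\rho}\max_{1\le i\le n}g_i\le2\sqrt j\right)\le F(-2\sqrt j)+F(\sqrt{\kappa j})^n\le F(-\sqrt j).$$

In the last step, we used that $F(\sqrt{\kappa j})^n\le\exp(-e^{\kappa j/3})$, which holds because $\kappa j\ge16$.

Inequality (4), applied to $\xi''$, shows that $F^{-1}(\pi_1)\ge F^{-1}(\pi_0)+\sqrt j$. By log-concavity, the quotient $F(t+\sqrt j)/F(t)$ is nonincreasing in $t$. Consequently,

$$\pi_1\ge\frac{F(0)}{F(-\sqrt j)}\,\pi_0\ge e^{j/2}\pi_0,$$

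whence $\pi_0\le3e^{-j/2}(\pi_1-\pi_0)$ on $\mathcal B$. Taking expectations and using (10) proves the lemma. □

We state the model error in terms of a local slope $\omega$, because this form will be needed for gradients.

**Proposition 2.4.** *Let $R$ be $(\rho,\Delta)$-separated. Assume that $z\in\mathbb R^s$ and $\omega>0$ satisfy, for all $w\ge0$,*

$$\Phi^R(z+w\mathbf 1)-\Phi^R(z)\le\omega w,\qquad\Phi^R(z)-\Phi^R(z-w\mathbf 1)\le\omega we^{bw}. \tag{11}$$

*Then,*

$$|\Psi(z)-\Phi^R(z)|\le\delta\omega/b+\ell^{-1}.$$

*In particular, $|\Psi-\Phi^R|\le2\delta$ on all of $\mathbb R^s$.*

*Proof.* Write $G=G_0e^{-Z/M}$ with

$$G_0(y):=\exp\Big(-\sum_ie^{\ell^3y_i}\Big),\qquad Z(y):=\sum_ie^{\beta y_i}.$$

Unless $|\max_iy_i|\le2\ell^{-2}$, the function $G_0$ differs from the indicator function of $\{y\le0\}$ by at most $e^{-\ell}$. By (5), the exceptional case has probability at most $4b\ell^{-2}$ for $y=\xi-z$. Furthermore, $\xi\le b\mathbf 1$ fails with probability at most $se^{-b^2/2}\le e^{-\ell}$. Therefore,

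$$|\Psi(z)-\Phi^R(z)|\le\ell^{-1}+\mathbb E\left[\min\{1,Z(\xi-z)/M\};\ \xi\le z,\ \xi\le b\mathbf 1\right]. \tag{12}$$

Let $j_0:=\lceil(\log M)/(2\kappa)\rceil$. By Lemma 2.3 and (11), the event that $\nu_j\ge8\Delta e^{\kappa j}$ for some $j\ge j_0$ contributes at most

$$\frac{9\omega}b\sum_{j\ge j_0}je^{-j/2}\le\frac{C\omega}b\,e^{-j_0/3}$$

to the expectation in (12). Outside this event, $\nu_j\le\nu_{j+j_0}\le8\Delta e^{\kappa(j+j_0)}$ for all $j\ge1$. If also $\xi\le z$, then

$$Z(\xi-z)\le\sum_{j\ge1}e^{-2\kappa(j-1)}\nu_j\le8\Delta e^{\kappa(j_0+2)}\sum_{j:\ \nu_j\ge1}e^{-\kappa j}.$$

By (11),

$$\mathbb P(\xi\le z,\ \nu_j\ge1)=\Phi^R(z)-\Phi^R\left(z-\tfrac jb\mathbf 1\right)\le\omega je^j/b.$$

Since $\kappa\ge16$, the resulting series converges. In view of (6), the expectation in (12) is at most

$$\frac{C\omega}b\left(e^{-j_0/3}+\frac{\Delta e^{\kappa(j_0+2)}}M\right)\le\frac{C_\rho\,\omega}b\left(M^{-1/(6\kappa)}+M^{-1/4}\right)\le\frac{\delta\omega}b.$$

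Finally, (5) shows that $\omega=b$ always satisfies (11). □

## 3. Deterministic computation of function values.

We now construct a cubature formula for $\Psi$. The construction works for every correlation matrix. Put

$$d:=\ell^{40},\qquad k:=\lceil\ell^{0.04}\rceil.$$

A random vector in $\mathbb R^d$ will be called *$\eta$-accurate* if, for every intersection $Q$ of at most $k$ closed halfspaces, its probability of lying in $Q$ differs from the standard Gaussian measure of $Q$ by at most $\eta$.

A random sample of size $\ell^C$ would be accurate enough for our purposes. However, derandomizing it directly takes time exponential in $d$, while we can only afford $e^{C\ell}$. We therefore pass to a much smaller dimension first.

**Lemma 3.1.** *One can compute deterministically, in time $e^{C\ell}$, a list $S$ of at most $\ell^C$ rational vectors in $\mathbb R^d$ such that a uniformly chosen member of $S$ is $\ell^{-13}$-accurate.*

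*Proof.* Let $m:=\lceil\ell^{0.3}\rceil$ and $J:=200$.

*Step 1: reduction to dimension $m$.* Let $\Gamma$ be a random matrix of order $(d,m)$ with standard Gaussian entries, any $2J$ of which are independent. Let $u$ be independent of $\Gamma$ and uniformly distributed on the unit sphere of $\mathbb R^m$. We claim that $\Gamma u$ is $C\ell^{-14}$-accurate. Observe that $\Gamma u$ is exactly standard Gaussian if all entries of $\Gamma$ are independent.

An intersection of at most $k$ halfspaces has the form $Q=\{v\mid\Pi v\in Q'\}$, where $\Pi$ is of order $(k,d)$ and has orthonormal rows. By rotational invariance of $u$, one has $\mathbb P(\Gamma u\in Q\mid\Gamma)=h(W)$, where

$$W:=\tfrac1m\Pi\Gamma\Gamma^T\Pi^T,\qquad h(W):=\mathbb P(W^{1/2}\tilde u\in Q'),\qquad\tilde u:=\sqrt m\,(u_1,\dots,u_k).$$

For positive definite $W$, the density of $W^{1/2}\tilde u$ is a constant multiple of

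$$(\det W)^{-1/2}\left(1-x^TW^{-1}x/m\right)_+^{(m-k-2)/2}.$$

We show that, for symmetric $E$ with Frobenius norm $\|E\|_F\le1$,

$$\left|\frac{d^j}{dt^j}h(I+tE)\right|\le Ck^j\qquad(|t|\le1/2,\ j\le J). \tag{13}$$

It suffices to bound the $L^1$-norm of the corresponding derivative of the density. A linear substitution reduces this to the case $t=0$ and $\|E\|_F\le2$. There, the product and chain rules bound the derivative by the density of $\tilde u$ times

$$C\sum_{i=0}^jk^{j-i}\left(\frac{\|x\|^2}{1-\|x\|^2/m}\right)^i.$$

At $x=\tilde u$, the fraction is distributed as $m\chi^2_k/\chi^2_{m-k}$ with independent chi-square variables. Its $i$-th moment is at most $Ck^i$, which proves (13).

Let $h_J$ be the Taylor polynomial of $h$ at $I$ of degree $J-1$. Then,

$$|h(W)-h_J(W)|\le Ck^J\|W-I\|_F^J$$

for all positive semidefinite $W$. For $\|W-I\|_F\le1/2$, this follows from Taylor's theorem. Otherwise, it follows from $0\le h\le1$ and from (13) at $t=0$.

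Both $h_J(W)$ and $\|W-I\|_F^J$ are polynomials of degree at most $2J$ in the entries of $\Gamma$. Their expectations are therefore the same as under full independence. In that case, each entry of $W-I$ is an average of $m$ independent centered variables, so $\mathbb E\|W-I\|_F^J\le C(k/\sqrt m)^J$. Hence, $\mathbb P(\Gamma u\in Q)$ differs from the Gaussian measure of $Q$ by at most $C(k^2/\sqrt m)^J\le C\ell^{-14}$.

*Step 2: discretization.* Let $q$ be a power of two between $\ell^{C_1}$ and $2\ell^{C_1}$, where $C_1$ is a large absolute constant. Evaluate a uniformly random polynomial of degree less than $2J$ over the field with $q$ elements at $dm$ distinct points. This yields uniformly distributed numbers $w_{i,j}\in\{0,\dots,q-1\}$, any $2J$ of which are independent. In Step 1, we may take

$$\Gamma_{i,j}=F^{-1}\left((w_{i,j}+U_{i,j})/q\right),\qquad u=g/\|g\|,\qquad g_j=F^{-1}\left((w_j'+U_j')/q\right).$$

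Here, the $w_j'$ are uniform on $\{0,\dots,q-1\}$ and the $U_{i,j},U_j'$ are uniform on $[0,1]$. They are independent of each other and of the $w_{i,j}$.

Replace every $U_{i,j}$ and $U_j'$ by $1/2$, and round the resulting matrix and unit vector to multiples of $1/q$. Call the outcomes $\bar\Gamma$ and $\bar u$. With probability at least $1-\ell^{-15}$, all arguments of $F^{-1}$ above have distance at least $\ell^{-60}$ from $0$, $1/2$ and $1$. In that case, $\|\Gamma u-\bar\Gamma\bar u\|\le\ell^{-15}$ if $C_1$ is large enough.

Shifting the bounding hyperplanes of $Q$ inwards or outwards by $\ell^{-15}$ changes its Gaussian measure by at most $k\ell^{-15}$. Applying Step 1 to the two shifted polyhedra, we see that $\bar\Gamma\bar u$ is $C\ell^{-14}$-accurate. The matrix $\bar\Gamma$ is uniform on a list of length $q^{2J}\le\ell^C$, and $\bar u$ is uniform on a list $\mathcal U_0$ of length $q^m$.

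*Step 3: thinning.* Intersections of at most $k$ halfspaces of $\mathbb R^m$ cut out at most $H:=q^{Ckm^2}$ different subsets of $\mathcal U_0$. They can be enumerated in time polynomial in $H$, by listing the faces of the dual hyperplane arrangement. Our choice of $k$ and $m$ ensures that $\log H\le\ell$.

By Hoeffding's inequality and the method of conditional expectations (see [3]), one finds in time $e^{C\ell}$ a list $\mathcal U$ of at most $C\ell^{29}$ members of $\mathcal U_0$ which reproduces the relative frequency of each of these subsets up to $\ell^{-14}$. For fixed $\bar\Gamma$, the set $\{u\mid\bar\Gamma u\in Q\}$ is described by at most $k$ linear inequalities. Thus, the list $S$ of all products $\bar\Gamma\bar u$ with $\bar u\in\mathcal U$ has the required properties. □

Next, we fix the number of increments and a truncation level:

$$T:=\left\lceil\frac{(600\beta)^2}{\log\ell}\right\rceil,\qquad B:=6\sqrt{\frac{\log\ell}T}.$$

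Then, $T\le\ell^2$ and $e^{\beta B}\le M$. By $[x]_B$ we denote the vector obtained from $x$ by truncating each component to $[-B,B]$. The next lemma is where the penalty in (7) is needed. It is essential that its estimate holds at every point $y$.

**Lemma 3.2.** *Let $\Lambda$ be a matrix of order $(s,d)$ whose rows have Euclidean norm at most one. Let $g$ be standard Gaussian in $\mathbb R^d$, and let $v$ be uniform on $S$. Then,*

$$\left|\mathbb E\,G\left(y+\Lambda g/\sqrt T\right)-\mathbb E\,G\left(y+[\Lambda v/\sqrt T]_B\right)\right|\le2\ell^{-13}\qquad\forall y\in\mathbb R^s.$$

*Proof.* The continuous distribution function $\pi(t):=1-e^{-\psi(t)}$ satisfies

$$\frac1{2M}\min\{1,e^{\beta t}\}\le\pi(t)\le2\min\{1,e^{\beta t}\}. \tag{14}$$

We first truncate the Gaussian increment $x:=\Lambda g/\sqrt T$. Let $I:=\{i\mid|x_i|>B\}$. The Gaussian tail bound gives

$$\mathbb P(i\in I)\le\mathbb E\left[e^{\beta|x_i|};\ i\in I\right]\le2e^{\beta B-TB^2/2}\le2M\ell^{-18}. \tag{15}$$

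Put $D:=|G(y+x)-G(y+[x]_B)|$ and recall that $Z(y)=\sum_ie^{\beta y_i}$. We distinguish two cases.

If $Z(y)\le\ell$, we use that $D\le\sum_{i\in I}\pi(y_i+|x_i|)$ by the product form of $G$. Then, (14) and (15) yield $\mathbb ED\le4M\ell^{-17}$.

If $Z(y)>\ell$, then (15) and Markov's inequality show that, with probability at least $1-4M\ell^{-18}$, the indices outside $I$ carry at least half of the sum $Z(y)$. When this happens, both values of $G$ are at most $\exp(-\ell e^{-\beta B}/(2M))\le\exp(-\sqrt\ell)$.

In either case,

$$\mathbb ED\le\ell^{-16}. \tag{16}$$

It remains to compare the two truncated increments. Let $\zeta_1,\dots,\zeta_s$ be independent variables with distribution function $\pi$, so that $G(y')=\mathbb P(y'\le\zeta)$ for all $y'$. For fixed $\zeta$, we have to compare the probabilities with which $g$ and $v$ belong to

$$Q_\zeta:=\left\{v'\in\mathbb R^d\mid y+[\Lambda v'/\sqrt T]_B\le\zeta\right\}.$$

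Call an index $i$ *live* if $\zeta_i<y_i+B$, and *fatal* if $\zeta_i<y_i-B$. A fatal index makes $Q_\zeta$ empty. An index which is not live imposes no restriction. Each remaining index imposes the linear inequality $(\Lambda v')_i/\sqrt T\le\zeta_i-y_i$. By Lemma 3.1, the two probabilities therefore differ by at most $\ell^{-13}$, unless more than $k$ indices are live and none is fatal.

By (14), $\pi(t-2B)\ge\pi(t)/(4M^3)$ for all $t$. Thus, given the set of live indices, each of them is fatal with probability at least $1/(4M^3)$, independently of the others. The exceptional case has probability at most

$$\exp\left(-k/(4M^3)\right)\le\exp\left(-\ell^{0.01}/4\right)\le\ell^{-16}.$$

Averaging over $\zeta$ and adding (16) completes the proof. □

**Proposition 3.3.** *For every correlation matrix $R$, one can compute deterministically, in time $\exp(C\kappa^2\ell)$, rational points $x^{(1)},\dots,x^{(N)}\in\mathbb R^s$ such that the function*

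$$\hat\Psi(z):=\frac1N\sum_{\nu=1}^NG\left(x^{(\nu)}-z\right) \tag{17}$$

*satisfies*

$$|\hat\Psi(z)-\Psi(z)|\le\ell^{-10},\qquad\|\nabla\hat\Psi(z)-\nabla\Psi(z)\|_1\le3\ell^{-2}\qquad\forall z\in\mathbb R^s. \tag{18}$$

*Proof.* We use the deterministic Johnson–Lindenstrauss lemma [6]. Given $n$ vectors and $\eta>0$, it provides a linear map into dimension $C\eta^{-2}\log(2n)$ which preserves their squared norms up to factors $1\pm\eta$. Its running time is polynomial in the input size and in $1/\eta$.

Apply it with $\eta=\ell^{-19}$ to the sums and differences of the rows of a sufficiently precise Cholesky factor of $R$. After polarization and a slight rescaling, we obtain a matrix $\Lambda$ as in Lemma 3.2 such that all entries of $\Lambda\Lambda^T-R$ have modulus at most $\ell^{-18}$.

Along the segment joining two covariance matrices $\Sigma$ and $\Sigma'$, the derivative of the Gaussian expectation of $G(\cdot-z)$ is $\frac12\sum_{i,j}(\Sigma'-\Sigma)_{i,j}\,\mathbb E\,\partial_i\partial_jG$. Hence, by (8),

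$$|\Psi(z)-\mathbb E\,G(\Lambda g-z)|\le\ell^{-12}.$$

The vector $\Lambda g$ is distributed as $\sum_{t=1}^T\Lambda g_t/\sqrt T$ with independent standard Gaussian vectors $g_t$. Replace the summands one after another by $[\Lambda v_t/\sqrt T]_B$, where the $v_t$ are independent and uniform on $S$. Conditioning on the other summands and applying Lemma 3.2, we see that the total error is at most $2T\ell^{-13}\le2\ell^{-11}$.

Accordingly, let the $x^{(\nu)}$ be the sums

$$\sum_{t=1}^T[\Lambda v_t/\sqrt T]_B\qquad(v_1,\dots,v_T\in S),$$

computed with precision $\ell^{-15}$ in each component. By (8), this rounding adds an error of at most $\ell^{-12}$, and the first estimate in (18) follows. The number of points is

$$N=|S|^T\le\exp(CT\log\ell)\le\exp(C\kappa^2\ell),$$

and the running time obeys a bound of the same form.

Finally, let $\|\sigma\|_\infty\le1$. By (8), the second derivative of $\hat\Psi-\Psi$ in direction $\sigma$ is at most $2\ell^6$ in modulus. A difference quotient with step $\ell^{-8}$ therefore bounds its first derivative in this direction by $3\ell^{-2}$. □

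Combining the two propositions, we arrive at our main result.

**Theorem 3.4.** *Let $R$ be a $(\rho,\Delta)$-separated, possibly singular correlation matrix of order $(s,s)$, and let $\varepsilon\in(0,1/2]$. Then, the distribution function (17) is constructed by a deterministic algorithm in time (3), and*

$$\sup_{z\in\mathbb R^s}|\hat\Psi(z)-\Phi^R(z)|\le3\delta\le\varepsilon/100.$$

*In particular, any value $\Phi^R(z)$ can be computed deterministically with absolute error at most $\varepsilon$ in time (3).*

*Proof.* The estimate follows from Propositions 2.4 and 3.3 and from (6). By definition of $\ell$, the quantity $\exp(C\kappa^2\ell)$ is bounded by (3). Evaluating (17) to a prescribed absolute precision requires only $O(Ns)$ evaluations of the exponential function. □

Separation has been used only through Lemma 2.3. Without it, there may be a great many nearly active inequalities, as happens for a fine polyhedral approximation of a ball. We do not know whether a polynomial scheme exists for all correlation matrices.

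## 4. Precision of gradients.

For positive definite $R$, the function $\Phi^R$ is smooth, and (see [12, 18])

$$\partial_i\Phi^R(z)=f(z_i)\,\mathbb P\left(\xi_j-r_{i,j}\xi_i\le z_j-r_{i,j}z_i\quad\forall j\ne i\right). \tag{19}$$

The probability in (19) may be as small as a negative power of $s$ for all $i$ at once. A fixed absolute precision for these probabilities is then useless. Instead, we differentiate the approximation (17). We measure the error in the 1-norm, rather than in the maximum norm used in [12]. This is the norm which controls the error of a cut on a box of arguments $z$.

**Theorem 4.1.** *Let $R$ be a positive definite correlation matrix whose nondiagonal entries are at most $\rho\in[0,1)$, and let $\hat\Psi$ be the function of Theorem 3.4 for $\Delta=1$. Then, at every $z$ with $\varepsilon\le\Phi^R(z)\le1-\varepsilon$,*

$$\|\nabla\hat\Psi(z)-\nabla\Phi^R(z)\|_1\le\varepsilon\|\nabla\Phi^R(z)\|_1.$$

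*Consequently, the two gradients, each normalized in the 1-norm, differ by at most $2\varepsilon$ in that norm.*

*Proof.* Abbreviate $\Phi:=\Phi^R$, denote its partial derivatives by subscripts, and put $P:=\|\nabla\Phi\|_1$. Let $h:=\sqrt\delta/b$, and let $\mathcal Q$ be the cube of points $y$ with $\|y-z\|_\infty\le h$. By (4), (5) and monotonicity,

$$\varepsilon/2\le\Phi\le1-\varepsilon/2,\qquad\varepsilon/4\le f(F^{-1}(\Phi))\le P\le b\qquad\text{on }\mathcal Q. \tag{20}$$

We begin by bounding the Hessian at a point $y\in\mathcal Q$. Formula (19) shows that $\Phi_{ij}\ge0$ for $i\ne j$ and that

$$\Phi_{ii}=-y_i\Phi_i-\sum_{j\ne i}r_{i,j}\Phi_{ij}.$$

Summing over $i$ and using log-concavity, we obtain

$$(1-\rho)\sum_{i\ne j}\Phi_{ij}\le\mathbf 1^T\nabla^2\Phi\,\mathbf 1+\sum_iy_i\Phi_i\le\frac{P^2}\Phi+\sum_i|y_i|\Phi_i.$$

Since $\Phi_i\le f(y_i)$, the last sum is at most $bP+sbf(b)\le2bP$. Together with (20), these relations give

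$$\sum_{i,j}|\Phi_{ij}|\le C_\rho\,bP/\varepsilon\qquad\text{on }\mathcal Q.$$

By Gronwall's inequality and (6), it follows that $P\le2P(z)$ on $\mathcal Q$. Hence, whenever $\|\sigma\|_\infty\le1$,

$$|\sigma^T(\nabla^2\log\Phi)\,\sigma|\le C_\rho\,bP(z)/\varepsilon^2\qquad\text{on }\mathcal Q. \tag{21}$$

Next, we check that (11) holds at each $y\in\mathcal Q$ with $\omega=2P(y)/\Phi(y)$. Log-concavity gives

$$\Phi(y+w\mathbf 1)\le\Phi(y)\exp\left(wP(y)/\Phi(y)\right).$$

This implies the first inequality in (11) if $wP(y)\le\Phi(y)$, and otherwise that inequality is trivial. For the second one, observe that the probability in (19) does not increase when $y$ is replaced by $y-t\mathbf 1$ with $t\ge0$. Thus, $\Phi_i(y-t\mathbf 1)\le e^{bt}\Phi_i(y)$ if $y_i\le b$. If $y_i>b$, then $\Phi_i(y-t\mathbf 1)\le f(y_i-t)\le e^{bt-b^2/2}$. Therefore,

$$P(y-t\mathbf 1)\le e^{bt}\left(P(y)+se^{-b^2/2}\right)\le2e^{bt}P(y),$$

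and integration over $t\in[0,w]$ yields the second inequality.

Now, Proposition 2.4 and (20) give $|\Psi-\Phi|\le C\delta P(z)/(b\varepsilon)$ on $\mathcal Q$. The term $\ell^{-1}$ has been absorbed here, because $\ell^{-1}\le\delta/b$. It follows that

$$|\log\Psi-\log\Phi|\le C\delta P(z)/(b\varepsilon^2)\qquad\text{on }\mathcal Q. \tag{22}$$

Using concavity of $\log\Psi$, then (22) and (21), we find for $\|\sigma\|_\infty\le1$ that

$$\langle\nabla\log\Psi(z),\sigma\rangle\ge\frac{\log\Psi(z+h\sigma)-\log\Psi(z)}h\ge\langle\nabla\log\Phi(z),\sigma\rangle-\frac{C_\rho\sqrt\delta}{\varepsilon^2}P(z).$$

As $\sigma$ is arbitrary, this bounds the 1-norm of $\nabla\log\Psi(z)-\nabla\log\Phi(z)$. The identity

$$\nabla\Psi-\nabla\Phi=\Psi\,(\nabla\log\Psi-\nabla\log\Phi)+(\Psi/\Phi-1)\nabla\Phi,$$

combined with (18) and (22), now leads to

$$\|\nabla\hat\Psi(z)-\nabla\Phi(z)\|_1\le C_\rho\sqrt\delta\,\varepsilon^{-2}P(z)+3\ell^{-2}\le\varepsilon P(z).$$

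In the last step, we used (20) and $\sqrt\delta\le\delta^{1/5}\varepsilon^3$. The statement on normalized gradients follows from the triangle inequality. □

## 5. Solution of probabilistically constrained optimization problems.

Theorem 3.4 does not by itself solve (2). General methods of convex optimization need function values with errors polynomially small in the dimension, and $\hat\Psi$ need not have convex level sets. We use instead that, by (18), the gradient of $\hat\Psi$ is very close to that of the log-concave function $\Psi$.

Denote by $\varphi$ the optimal value of (2), with $\varphi=\infty$ if the problem is infeasible.

**Theorem 5.1.** *In problem (2), let $X$ be a nonempty polytope given by inequalities, and let $R$ be $(\rho,\Delta)$-separated. Let $\varepsilon\in(0,1/2]$ and $\theta>0$. Then, there is a deterministic algorithm which either correctly reports that (2) is infeasible or returns a point $\hat x\in X$ with*

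$$\Phi^R(A\hat x-\mu)\ge p-\varepsilon,\qquad c^T\hat x\le\varphi+\theta.$$

*Its running time is bounded by (3) times a polynomial in the encoding length of the data and of $\theta$.*

*Proof.* If $p\le\varepsilon$, it suffices to minimize $c^Tx$ over $X$. So, let $p>\varepsilon$. For a given number $a$, we describe a test which either proves that $\varphi>a$ or finds $x\in X$ with $c^Tx\le a$ and $\Phi^R(Ax-\mu)\ge p-\varepsilon$. Bisection over the range of $c^Tx$ on $X$ then proves the theorem.

Consider the polytope

$$\mathcal Z:=\left\{z\in[-\ell,\ell]^s\mid\exists x\in X:\ c^Tx\le a,\ z\le Ax-\mu\right\}.$$

Suppose that $\varphi\le a$, and let $x^*$ solve (2). Define $z_i^*:=\min\{(Ax^*-\mu)_i,\ell\}$ and $\mathcal C:=z^*-[0,1/\ell]^s$. Since $z_i^*\ge F^{-1}(\varepsilon)\ge1-\ell$, the cube $\mathcal C$ is contained in $\mathcal Z$. By (5) and Proposition 2.4,

$$\Psi\ge p-sF(-\ell)-b/\ell-2\delta\ge p-\varepsilon/8\qquad\text{on }\mathcal C. \tag{23}$$

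We run the central-cut ellipsoid method [10, Section 3.2], starting from a ball containing $[-\ell,\ell]^s$. Let $z$ be the current center. If $z\notin\mathcal Z$, linear programming provides a cut which retains $\mathcal Z$. If $z\in\mathcal Z$, we compute $\hat\Psi(z)$ up to $\delta$. If the result is at least $p-\varepsilon/2$, then Theorem 3.4 shows that any $x$ witnessing $z\in\mathcal Z$ has the required properties, and the test ends.

Otherwise, consider the function $w\mapsto\hat\Psi(z+w\mathbf 1)$. It is increasing and $\ell^3$-Lipschitz, and its value at $w=2\ell$ is at least $1-4\delta$. By bisection, we therefore find $w\in[0,2\ell]$ such that $\bar z:=z+w\mathbf 1$ satisfies

$$|\Psi(\bar z)-(p-\varepsilon/2)|\le\varepsilon/8.$$

For all $z'\in\mathcal C$, log-concavity and (23) give

$$\langle\nabla\Psi(\bar z),z'-\bar z\rangle\ge\Psi(\bar z)\left(\log\Psi(z')-\log\Psi(\bar z)\right)\ge\frac{3\varepsilon}8\cdot\frac\varepsilon4.$$

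By (18), rounding $\nabla\hat\Psi(\bar z)$ produces a rational vector $\gamma\ge0$ with $\|\gamma-\nabla\Psi(\bar z)\|_1\le4\ell^{-2}$. Since $\|z'-\bar z\|_\infty\le4\ell$, it follows that

$$\langle\gamma,z'-z\rangle\ge\langle\gamma,z'-\bar z\rangle\ge\frac{3\varepsilon^2}{32}-\frac{16}\ell>0\qquad\forall z'\in\mathcal C.$$

Thus, if $\varphi\le a$, then $\gamma$ is nonzero and defines a cut which retains $\mathcal C$.

Unless the test ends earlier, the volume of the ellipsoid falls below $\ell^{-s}$, the volume of $\mathcal C$, after a number of steps polynomial in $s$ and $\log\ell$. If this happens, or if $\mathcal Z$ is empty or $\gamma=0$ occurs, we conclude that $\varphi>a$. □

## REFERENCES

[1] C. Borell, *The Brunn–Minkowski inequality in Gauss space*, Invent. Math., **30** (1975), 207–216.

[2] E. Chattopadhyay, A. De and R. A. Servedio, *Simple and efficient pseudorandom generators from Gaussian processes*, Electronic Colloquium on Computational Complexity, TR18-100 (2018).

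[3] B. Chazelle, "The Discrepancy Method," Cambridge University Press, 2000.

[4] V. Chernozhukov, D. Chetverikov and K. Kato, *Detailed proof of Nazarov's inequality*, arXiv:1711.10696.

[5] J. Ding and O. Zeitouni, *Extreme values for two-dimensional discrete Gaussian free field*, Ann. Probab., **42** (2014), 1480–1515.

[6] L. Engebretsen, P. Indyk and R. O'Donnell, *Derandomized dimensionality reduction with applications*, in "Proc. 13th ACM–SIAM Symposium on Discrete Algorithms" (2002), 705–712.

[7] X. Fang, Y. Koike, S.-H. Liu and Y.-K. Zhao, *High-dimensional central limit theorems by Stein's method in the degenerate case*, arXiv:2305.17365.

[8] A. Genz and F. Bretz, "Computation of Multivariate Normal and t Probabilities," Lecture Notes in Statist., **195**, Springer, 2009.

[9] P. Gopalan, R. Meka and O. Reingold, *DNF sparsification and a faster deterministic counting algorithm*, Comput. Complexity, **22** (2013), 275–310.

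[10] M. Grötschel, L. Lovász and A. Schrijver, "Geometric Algorithms and Combinatorial Optimization," Springer, 1988.

[11] P. Harsha, A. Klivans and R. Meka, *An invariance principle for polytopes*, J. ACM, **59** (2012), Art. 29.

[12] R. Henrion, *Gradient estimates for Gaussian distribution functions: application to probabilistically constrained optimization problems*, Numer. Algebra Control Optim., **2** (2012), 655–668.

[13] D. M. Kane, *A polylogarithmic PRG for degree 2 threshold functions in the Gaussian setting*, arXiv:1404.1103.

[14] P. Kothari and R. Meka, *Almost optimal pseudorandom generators for spherical caps*, in "Proc. 47th ACM Symposium on Theory of Computing" (2015), 247–256.

[15] M. Luby and B. Veličković, *On deterministic approximation of DNF*, Algorithmica, **16** (1996), 415–433.

[16] R. Meka, *A polynomial time approximation scheme for computing the supremum of Gaussian processes*, Ann. Appl. Probab., **25** (2015), 465–476.

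[17] R. O'Donnell, R. A. Servedio and L.-Y. Tan, *Fooling polytopes*, arXiv:1808.04035.

[18] A. Prékopa, "Stochastic Programming," Kluwer, Dordrecht, 1995.

[19] D. Slepian, *The one-sided barrier problem for Gaussian noise*, Bell System Tech. J., **41** (1962), 463–501.
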